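# The Sample Complexity of Gaussian Graphical Models with Locally Constant Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model is locally constant if nodes that are adjacent in a known local graph depend on the other nodes in nearly the same way. This can be required of the precision matrix or of the partial correlations. We show that the two requirements lead to very different sample sizes. Suppose that the local graph is connected and of bounded degree, and that each row of the precision matrix scaled to unit diagonal has a bounded number of jumps along it. Suppose also that the nonzero entries, the nonzero jumps and the smallest eigenvalue of this matrix are bounded away from zero. Sparsity is not assumed. For suitable fixed values of these bounds, the minimax sample size for recovering the graph on $p$ nodes is $p^{2/3}$ up to logarithmic factors, and it is attained in polynomial time. When the unscaled precision matrix is locally constant, $O(\log p)$ observations suffice. If the local graph is a chain, the degrees are at most $d$ and $p\ge d^k$, we prove a lower bound of $d^{\,1-1/(2^{k+1}-1)}$ up to logarithmic factors. In high enough dimension, locally constant partial correlations therefore save no power of $d$ over sparsity alone.

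## 1. Introduction

Variables measured along a curve or a surface come with a geometry, and nearby variables often have similar conditional dependencies. Honorio et al. [5] called this *local constancy*. Ganguly and Polonik [4] built it into neighborhood selection, with the aim of recovering the graph from fewer observations. Both papers impose the property on the precision matrix $\Omega$. It is then destroyed by a change of units, although the graph is not. Ganguly and Polonik also consider the scale-free version, in which the partial correlations are locally constant. They argue that the rescaling between the two versions is harmless when the conditional variances are bounded below, and they leave a method for the second version to future work [4, sections 4 and 8].

In this paper we determine how many observations the scale-free version requires. Let $\Pi$ be $\Omega$ scaled to unit diagonal. We assume that the local graph is connected with degrees at most $\Delta$, and that every row of $\Pi$ has at most $s$ jumps along it. Nonzero entries and jumps have size at least $\kappa$, and $\Pi\succeq I/M$. For fixed $s\ge\Delta$, $\kappa\le1/6$ and $M\ge11$, and for large $p$, the minimax sample size $n^*$ for exact graph recovery satisfies
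$$c\,\frac{p^{2/3}}{\log p}\;\le\; n^*\;\le\; C\,p^{2/3}\log^{8/3}p .$$
The upper bound needs no sparsity, no incoherence condition and no upper bound on the eigenvalues of $\Pi$. The locations of the jumps are unknown. For comparison, order $\log p$ observations suffice when $\Omega$ is locally constant, and nearly $p$ are needed when no local structure is given.

For graphs of degree at most $d$, one might expect the answer $d^{2/3}$. This is false. On the chain, with $s\ge6$ and $p\ge d^k$, we obtain lower bounds whose exponents for $k=1,2,3,\dots$ are
$$\tfrac23,\quad\tfrac67,\quad\tfrac{14}{15},\quad\dots$$
They approach the exponent $1$, which is attained without any locality information. The reason is that an uncertain partial correlation makes a conditional variance uncertain, and many uncertain conditional variances together conceal another partial correlation.

Section 2 reviews related work. Sections 3 and 4 set up the problem and compare the two notions of local constancy. Section 5 describes the estimator, section 6 states the results, and section 7 lists what remains open. All proofs are in the appendix.

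## 2. A Review of Related Work

Meinshausen and Bühlmann [8] select a graph by one lasso regression per node. Ganguly and Polonik [4] add a fusion penalty along the local graph. Their consistency statements assume degrees of smaller order than $n$ and two stability conditions. Their comparison with [8] concerns upper bounds on the probability of a false positive. We take our question from [4] but use none of its results.

Without locality, the sample size is essentially linear in the degree $d$. Misra, Vuffray and Lokhov [9] show that $O(\kappa^{-2}d\log p)$ observations suffice when the nonzero partial correlations are at least $\kappa$ in absolute value. For fixed $\kappa$, Wang, Wainwright and Ramchandran [15] prove a lower bound of order $d\log(p/d)/\log d$. They use a clique with a rank-one precision term at an unknown location. We use cliques of the same kind, but their locations are known and the scales of their members are uncertain. Ren et al. [12] obtain entrywise minimax rates for sparse precision matrices.

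The distinction between equal precision entries and equal partial correlations appears in the RCON and RCOR models of Højsgaard and Lauritzen [6]. Carter, Rossell and Smith [3], Bogdan et al. [1] and Carter [2] advocate scale-invariant selection through penalties on partial correlations. The selection theory in [1] is for fixed $p$, and [2] points out that the diagonal of $\Omega$ is hard to estimate. In our problem these $p$ diagonal entries are incidental parameters in the sense of Neyman and Scott [10]. We know of no earlier sample size bound for locally constant partial correlations that improves on the bounds for general graphs.

Two devices in the proofs are borrowed. One is the generalized jackknife of Schucany, Gray and Owen [13], in the symmetrized form that Koltchinskii [7] uses for covariance functionals. The other is the splitting of a family of distributions into a common part and a remainder, as in Nummelin [11].

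## 3. Graph selection with a local graph

We observe $n$ independent copies of $X\sim N(0,\Omega^{-1})$ in $\mathbb R^p$, where $\Omega=(\omega_{ab})$. The graph to be recovered joins $a\neq b$ when $\omega_{ab}\ne0$. Put
$$f_a=\sqrt{\omega_{aa}},\qquad \pi_{ab}=\frac{\omega_{ab}}{f_af_b},\qquad Z_a=f_aX_a,\qquad S=\operatorname{Cov}(Z)=\Pi^{-1}.$$
The partial correlation of $X_a$ and $X_b$ is $-\pi_{ab}$. We write $\pi_a$ for the $a$-th column of $\Pi$ and $\mathbf e_a$ for the $a$-th coordinate vector.

We are given a *local graph* $\mathcal G_{\rm local}$ on the same nodes. Row $a$ of a matrix $(m_{ab})$ *jumps* at a local edge $\{j,l\}$ if $a\notin\{j,l\}$ and $m_{aj}\ne m_{al}$. The size of the jump is $|m_{aj}-m_{al}|$. These are the differences penalized in [4, 5].

For a class $\mathcal Q$ of precision matrices, $n^*(\mathcal Q)$ is the least $n$ for which some estimator recovers the graph with probability at least $3/4$ under every member of $\mathcal Q$.

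## 4. A Discussion of Local Constancy

### 4.1 Locally constant precision entries

If $\Omega$ is locally constant, so is every node-wise regression vector. A routine argument then gives the following benchmark.

**Proposition 4.1.** *Let $\mathcal G_{\rm local}$ be connected with degrees at most $\Delta$. Let $\mathcal Q$ consist of all $\Omega$ with at most $s$ jumps in each row and $|\pi_{ab}|\ge\kappa$ on every edge. Then $n^*(\mathcal Q)\le C(s+\Delta)\kappa^{-2}\log p$, where $C$ is an absolute constant.*

### 4.2 Locally constant partial correlations

If $\Pi$ is locally constant, the regression coefficients $-\pi_{ab}f_b/f_a$ may all be different. The following heuristic shows why estimating the $f_b$ first does not remove the difficulty.

In a clique of size $p$ with constant positive $\pi_{ab}$, the sum $\sum_aZ_a$ has variance of order one, and this variance determines the common value. If the $f_a$ are estimated with independent relative errors of order $n^{-1/2}$, the sum picks up noise of variance $p/n$. Even if that noise level is known, the variance of the sum can be estimated only to within $(p/n)/\sqrt n$. This suggests the threshold $n=p^{2/3}$.

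In general even the accuracy $n^{-1/2}$ is unavailable, since $f_a^{-2}$ is a conditional variance given $p-1$ variables. The method below avoids estimating the individual $f_a$ at the outset. It estimates ratios $f_j/f_l$ between nearby nodes.

## 5. Estimation method

The method takes the constants $\Delta,s,\kappa,M$ as inputs. Split the sample into $\lceil C_0\log^2p\rceil$ batches of equal size $n_0$. Fix a spanning tree $\mathcal T$ of $\mathcal G_{\rm local}$. Put $r=2s+2\Delta$, and let $\mathcal N$ be the family of node sets with at most $r$ boundary edges in $\mathcal T$. Then $|\mathcal N|\le2p^r$. The tuning parameters are
$$c_0=\frac{\kappa}{2M^{3/2}},\quad L_1=c_1n_0,\quad \zeta=\frac{C_1\sqrt p}{n_0},\quad \lambda=\frac{C_2\log p}{n_0},\quad \tau=\lambda p,\quad T=\lceil\log_2n_0\rceil .$$
Here $c_1\le 1/4$ is a small constant, and $C_0,C_1,C_2$ are large constants chosen after $c_1$.

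### 5.1 Contrasts and calibrated sums

Let $e=\{j,l\}$ be an edge of $\mathcal T$ and $N$ a node set disjoint from $e$. Let $\mathcal F$ be a linear space of linear forms in $(X_a)_{a\notin e}$. The *contrast* is
$$\psi(e,N,\mathcal F)=\sup_{F\in\mathcal F}\big|\operatorname{Corr}(X_j,F\mid X_N)-\operatorname{Corr}(X_l,F\mid X_N)\big| ,$$
where forms in the span of $X_N$ contribute zero. Its sample version $\hat\psi$ is the length of a projection and is computed by least squares.

Step 1 below assigns a node set $N_e$ to each tree edge. A *cell* is a connected set $I$ of nodes of $\mathcal T$, and we put $N(I)=I\cup\bigcup_{e\subset I}N_e$. Let $l$ be the smallest node of $I$. Let $(\hat\omega_{ij})$ be the inverse of the uncentered sample covariance of $X_{N(I)}$ in one batch. The *calibrated sum* of $I$ is the linear form
$$Y_I=\frac1{\sqrt{|I|}}\sum_{j\in I}\Big(\frac{\hat\omega_{jj}}{\hat\omega_{ll}}\Big)^{1/2}X_j=\frac1{f_l\sqrt{|I|}}\sum_{j\in I}(1+\delta_j)Z_j. \tag{5.1}$$
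The second equality defines the calibration errors $\delta_j$.

For $L\ge1$ we define a set $B(L)$ of tree edges as follows. Give node $j$ the weight $1+\sum_{e\ni j}|N_e|$. Root $\mathcal T$ and visit its nodes from the leaves upwards. If $j$ and the descendants still connected to it have total weight above $L$, cut all tree edges at $j$. Let $B(L)$ be the set of edges cut. Every remaining component $I$ is a singleton or has weight at most $L$, so $|N(I)|\le L$.

### 5.2 The algorithm

Each step, round and repetition uses fresh batches.

**Step 0.** Divide every variable by its sample standard deviation in one batch.

**Step 1.** Use one batch. For each tree edge $e$, the candidates are the members of $\mathcal N$ that are disjoint from $e$ and have size at most $L_1$. Let $N_e$ be a smallest candidate $N$ such that $\hat\psi(e,N,\operatorname{span}X_{N'})\le c_0/2$ for every candidate $N'$. If there is none, put $N_e=\emptyset$.

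**Step 2.** Start with $B=B(L_1)$ and perform $\lceil 20\log p\rceil$ rounds, each with two batches. In a round, consider every $e\notin B$ and every set $B'$ of at most $r+2s$ tree edges. Delete $B$, $B'$ and all edges meeting $e$ from $\mathcal T$. Let $\mathcal F$ be spanned by the calibrated sums of the components disjoint from $e$, with weights from the first batch. Compute $\hat\psi(e,N_e,\mathcal F)$ from the second batch. At the end of the round, add $e$ to $B$ if one of these values exceeds $\zeta$.

**Step 3.** For each pair $a\ne b$, delete from $\mathcal T$ the sets $B$ and $B(\tau)$, and every other edge $e$ for which $e\cup N_e$ meets $\{a,b\}$. Then $\{a\}$ and $\{b\}$ are among the components.

Form two vectors $Y^{(1)},Y^{(2)}$ of calibrated sums of the components, with weights from two batches. Let $\hat W$ be the average of $Y^{(1)}Y^{(2)\prime}$ over a third batch. Take $T$ independent copies $\hat W_1,\dots,\hat W_T$ and put
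$$\hat R=\sum_{m=1}^T\gamma_m\binom Tm^{-1}\sum_{\mathcal S\subset\{1,\dots,T\},\,|\mathcal S|=m}\Big(\lambda I+\frac1m\sum_{t\in\mathcal S}\hat W_t\Big)^{-1},\qquad \gamma_m=\frac{(-1)^{T-m}m^T}{m!\,(T-m)!},$$
$$\hat K=\hat R\,(I-\lambda\hat R)^{-1}.$$
The ridge $\lambda$ stabilizes the inversion, the weights $\gamma_m$ remove its bias, and the last formula takes the ridge out again.

Let $\hat\pi_{ab}$ be the median of $\hat K_{ab}/(\hat K_{aa}\hat K_{bb})^{1/2}$ over $\lceil 40\log p\rceil$ repetitions, with undefined values set to zero. Join $a$ and $b$ if $|\hat\pi_{ab}|>\kappa/2$. All pairs share the same batches.

## 6. Theoretical Properties

### 6.1 Assumptions

**[C1] Local graph.** $\mathcal G_{\rm local}$ is connected and has degrees at most $\Delta$.

**[C2] Local constancy.** Every row of $\Pi$ has at most $s$ jumps.

**[C3] Magnitude of entries and jumps.** Every nonzero entry of $\Pi$ has absolute value at least $\kappa$, and every jump has size at least $\kappa$.

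**[C4] Smallest eigenvalue.** $\Pi\succeq I/M$.

Let $\mathcal P$ be the class of precision matrices satisfying [C2]–[C4]. Let $\mathcal P_d$ be the subclass whose graphs have degrees at most $d$.

### 6.2 Model selection consistency

In this subsection and its proofs, [C1]–[C4] hold and constants depend only on $\Delta,s,\kappa,M$. We assume
$$C_3\,p^{2/3}\log^{8/3}p\le n\le p \tag{6.1}$$
for a sufficiently large $C_3$. This forces $p$ to be large and $\tau/\sqrt{n_0}$ to be small. "With high probability" means with probability at least $1-p^{-\varrho}$, where the constants can be chosen to give any fixed $\varrho$.

For a tree edge $e=\{j,l\}$, let $J_e$ be the set of rows of $\Pi$ that jump at $e$, and put
$$F_e=\sum_{a\in J_e}(\pi_{aj}-\pi_{al})Z_a .$$
Call $e$ *heavy* if $|J_e|>L_1$, and *light* otherwise. The first lemma says that the contrast detects whether a set contains $J_e$.

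**Lemma 6.1.** *Let $N$ be disjoint from $e$. Let $x,y$ be the residuals of $Z_j,Z_l$ on $Z_N$, and put $H=x/\operatorname{sd}(x)-y/\operatorname{sd}(y)$.*

*(a) If $N\supseteq J_e$, then $\psi(e,N,\mathcal F)=0$ for every $\mathcal F$.*

*(b) If $N\not\supseteq J_e$, then $|\operatorname{Cov}(H,F_e)|\ge\kappa c_0$, and $\psi(e,N,\mathcal F)\ge c_0$ whenever $F_e\in\mathcal F$.*

*(c) For fixed $N,\mathcal F$ with $|N|\le n_0/4$, with high probability $|\hat\psi-\psi|\le C\sqrt{(\dim\mathcal F+\log p)/n_0}$.*

The next lemma controls the calibration errors. Its covariance bound rests on an exact conditional symmetry.

**Lemma 6.2.** *Consider disjoint cells $I$ with $|N(I)|\le L\le n_0/4$ and $N_e=J_e$ for every $e\subset I$, all calibrated on one batch. Put $\delta_j=0$ outside these cells. Then*
$$0\le\mathbb E\delta_j\le\frac C{n_0},\qquad \mathbb E\delta_j^2\le\frac C{n_0},\qquad \|\operatorname{Cov}(\delta)\|\le C\,\frac{L+p/n_0}{n_0},$$
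*and $\|\delta\|_\infty\le C\sqrt{\log p/n_0}$ with high probability. The constants do not depend on $L$ or $c_1$.*

A heavy edge may have too many jumps to condition on. Step 2 nevertheless finds all heavy edges.

**Lemma 6.3.** *With probability at least $1-p^{-2}$, after Step 2 we have $N_e=J_e$ for all $e\notin B$, $|B|\le Cp/n_0$, and $|B(L)|\le Cp/L$ for all $L\ge 1$.*

**Lemma 6.4.** *Suppose that the conclusions of lemma 6.3 hold and that $1/2\le f_j^2\le2M$ for all $j$ after Step 0. Then, in each repetition of Step 3, with probability at least $3/4$,*
$$\max_{i,j\in\{a,b\}}|\hat K_{ij}-\omega_{ij}|\le C\tau/\sqrt{n_0}.$$

**Theorem 6.5.** *Assume [C1]–[C4] and (6.1). With probability at least $1-1/p$, the algorithm recovers the graph exactly and*
$$\max_{a\ne b}|\hat\pi_{ab}-\pi_{ab}|\le C\,\frac{p\log^4p}{n^{3/2}} .$$
*It is invariant under rescaling of the variables and uses $p^{O(s+\Delta)}$ arithmetic operations.*

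### 6.3 Minimax lower bounds

In this subsection and its proofs, constants are absolute. Both lower bounds come from one construction, which can be iterated.

**Definition 6.6.** Fix $n$. A *rooted family* is a family of priors $\nu_f$, $f\in[1.3,1.7]$, on precision matrices over a finite node set with a root $o$. We require that $\omega_{oo}=f^2$ and $\operatorname{Var}(X_o)\le1$ almost surely under $\nu_f$. We also require the mixture density $p_f$ of $n$ observations to be continuously differentiable in $f$. The *speed* of the family is $\sup_f\int|\partial_fp_f|$.

For example, a single node with precision $f^2$ has speed at most $2\sqrt n$, since its Fisher information is $2n/f^2$.

Take a rooted family of speed at most $A$, where $A\ge1$. Take also an integer $m\ge 2$ and a number $\ell\ge1$. A *head* is either one node with precision $1$, or two nodes $u,u'$ with precision matrix $\left(\begin{smallmatrix}1&-1/2\\-1/2&1\end{smallmatrix}\right)$.

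Put $\sigma=1/(5A\ell)$. Independently for $i=1,\dots,m$, draw $\phi_i\sim N(3/2,\sigma^2)$. Clip $\phi_i$ to the interval $3/2\pm1/(5A)$ to get $\bar\phi_i$, and draw $\Omega_i\sim\nu_{\bar\phi_i}$. Let $\Omega^0$ be block diagonal, with the head and $\Omega_1,\dots,\Omega_m$ as its blocks. Let $v$ equal $1$ on the head, $\phi_i$ at the $i$-th root, and $0$ elsewhere. For $t\in[1/2,2]$ put
$$\Omega=\Omega^0+vv'/t,\qquad V=v'(\Omega^0)^{-1}v .$$
Let $\tilde\nu_t$ be the law of $(\phi_i,\Omega_i)_{i\le m}$ reweighted proportionally to $(V+t)^{-n/2}$. Let $\tilde p_t$ be the resulting mixture density of $n$ observations from $N(0,\Omega^{-1})$.

**Lemma 6.7.** *If $m\ge Cn\log m$, then for all $t\in[1/2,2]$,*
$$\int|\partial_t\tilde p_t|\le C\Big(\frac{\ell^2\sqrt{n\log m}}{m}\,A^2+\frac nm\Big).$$
*Moreover, the reweighting multiplies the probability of any event that depends on a single pair $(\phi_i,\Omega_i)$ by at most $3$.*

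One application shows that theorem 6.5 is optimal up to logarithmic factors, on every admissible local graph.

**Theorem 6.8.** *Assume [C1], $s\ge\Delta$, $\kappa\le1/6$ and $M\ge11$, and let $p$ be large.*

*(a) $n^*(\mathcal P)\ge c\,p^{2/3}/\log p$.*

*(b) If $n\le cp/\log p$, then for every estimator there is a member of $\mathcal P$ under which, with probability at least $1/4$,*
$$\max_{a\neq b}|\hat\pi_{ab}-\pi_{ab}|\ge c\min\{1,\ p/(n\log p)^{3/2}\}.$$

*(c) If $\mathcal G_{\rm local}$ is the chain and $s\ge6$, then (a) also holds for the subclass with $\operatorname{Var}(X_a)=1$ for all $a$.*

Part (c) shows that the unit variances assumed in [4] do not remove the obstruction. The square of $A$ in lemma 6.7 makes repeated applications much stronger than a single one.

**Theorem 6.9.** *Let $\mathcal G_{\rm local}$ be the chain, $s\ge6$, $\kappa\le1/6$ and $M\ge11$. For all $k\ge1$, $d\ge C$ and $p\ge d^k$,*
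$$n^*(\mathcal P_d)\ge c\Big(\frac{d}{k\log^{3/2}d}\Big)^{\alpha_k},\qquad \alpha_k=1-\frac1{2^{k+1}-1}.$$

Take $k=\lceil\log_2\log d\rceil$ and $p=d^k$. Then $d^{\alpha_k}\ge d/3$. Together with the upper bound of [9], this shows for fixed $\kappa$ that $n^*(\mathcal P_d)$ equals $d$ up to powers of $\log d$. In this regime a method that ignores the local graph is nearly minimax.

**Corollary 6.10.** *Restrict $\mathcal P$ and $\mathcal P_d$ to matrices with unit diagonal, so that $\Omega=\Pi$ and proposition 4.1 applies. Under their respective hypotheses, the lower bounds of theorems 6.8(a) and 6.9 still hold on these subclasses for every estimator that is invariant under rescaling of the variables. This includes every function of the sample correlation matrix.*

## 7. Discussion and Future Works

The benefit of local constancy depends on whether the units in which it holds are known. Under [C1]–[C4], with fixed constants in the range of theorem 6.8, known units give a logarithmic sample size and unknown units give $p^{2/3}$ up to logarithms. Corollary 6.10 shows that standardizing the data turns the first situation into the second. This is a worst-case statement about high degrees, and it does not conflict with the fixed-dimensional advantages of scale invariance found in [1].

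Several questions remain. We have not matched the logarithmic factors or optimized the dependence on $s$. The latter matters on lattices, where a large neighborhood has a long boundary. We do not know whether the exponent $2/3$ survives without the lower bound on jump sizes or without [C4]. We have not determined $n^*(\mathcal P_d)$ for all pairs $(p,d)$. Finally, the algorithm is designed to prove attainability, and a practical version would have to avoid its enumeration and sample splitting.

# Appendix

## 8. Proofs of Theoretical Results

We use one standard fact [14, Theorem 5.39 and Remark 5.40]. Let $y_1,\dots,y_m\in\mathbb R^h$ be i.i.d. with sub-Gaussian norm bounded by a constant. If $h+z\le m$, then with probability at least $1-2\exp(-z)$,
$$\Big\|\frac1m\sum_iy_iy_i'-\mathbb Ey_1y_1'\Big\|\le C\sqrt{(h+z)/m}. \tag{8.1}$$
We also use the following consequence of the Cauchy–Schwarz inequality:
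$$\theta_b^2\le\omega_{bb}\operatorname{Var}(\theta'X),\qquad\text{and hence}\qquad \operatorname{Var}(\theta'Z)\ge\|\theta\|_\infty^2 . \tag{8.2}$$

**Proof of proposition 4.1.** The regression vector $\theta^a$ of node $a$, with $\theta^a_a=0$, changes value across at most $s+\Delta$ edges of a spanning tree. Such vectors form a union of at most $p^{s+\Delta}$ subspaces, each of dimension at most $s+\Delta+1$. Let $\hat\theta^a$ be the least squares estimate over this union.

The difference $\hat\theta^a-\theta^a$ lies in a sum of two of the subspaces. Its image under the design matrix has length at most twice that of the projection of the regression noise onto the image of this sum. Chi-square tails, (8.1) and a union bound show that, with probability at least $3/4$, for all $a$,
$$\omega_{aa}\,(\hat\theta^a-\theta^a)'\Omega^{-1}(\hat\theta^a-\theta^a)\le C(s+\Delta)\log p/n<\kappa^2/4 .$$
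By (8.2), $|\hat\theta^a_bf_a/f_b+\pi_{ab}|<\kappa/2$. So the edges are exactly the pairs with $|\hat\theta^a_b\hat\theta^b_a|>\kappa^2/4$, which is the product rule of [9]. ∎

**Proof of lemma 6.1.** Put
$$U=(\pi_j-\pi_l)'Z=(1-\pi_{jl})(Z_j-Z_l)+F_e. \tag{8.3}$$
Since $\operatorname{Cov}(Z,U)=\mathbf e_j-\mathbf e_l$, the variable $U$ is independent of $\big(Z_j+Z_l,(Z_a)_{a\notin e}\big)$.

(a) If $N\supseteq J_e$, then $x-y=U/(1-\pi_{jl})$. This is uncorrelated with $x+y$, so $x$ and $y$ have equal variances. Thus $H$ is a multiple of $U$ and is uncorrelated with every $F\in\mathcal F$.

(b) Write the residual of $F_e$ on $Z_N$ as $\eta G$, where $\operatorname{Var}G=1$ and $\eta>0$. This residual has a coefficient of absolute value at least $\kappa$, so $\eta\ge\kappa$ by (8.2). Write $x=x_0+b_1G$ and $y=y_0+b_2G$, with $x_0,y_0$ uncorrelated with $G$. By (8.3),
$$x_0-y_0=\frac U{1-\pi_{jl}},\qquad |b_1-b_2|=\frac\eta{1-\pi_{jl}}\ge\frac\kappa2 .$$
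As in (a), $x_0$ and $y_0$ have a common variance $\sigma_0^2$. We have $\sigma_0^2\ge1$ by (8.2), and $\sigma_0^2+b_i^2\le M$ by [C4]. The function $g(b)=b/\sqrt{\sigma_0^2+b^2}$ therefore has derivative at least $M^{-3/2}$ between $b_1$ and $b_2$. Hence
$$|\operatorname{Cov}(H,G)|=|g(b_1)-g(b_2)|\ge c_0 .$$
This is the difference of partial correlations for $F=F_e$, and $\operatorname{Cov}(H,F_e)=\eta\operatorname{Cov}(H,G)$.

(c) Condition on the columns of the batch indexed by $N$. In an orthonormal basis of their orthogonal complement, the sample residuals are $n_0-|N|$ independent copies of the population residuals. The latter span a space of dimension at most $\dim\mathcal F+2$. By (8.1), sample and population variances on this space agree to a factor $1\pm\varepsilon$, where $\varepsilon=C\sqrt{(\dim\mathcal F+\log p)/n_0}$. For $\varepsilon\le1/2$, every correlation then changes by $O(\varepsilon)$. For larger $\varepsilon$ the claim is trivial. ∎

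**Proof of lemma 6.2.** Fix a cell $I$ with smallest node $l$, so that $\delta_l=0$. Take $j\in I\setminus\{l\}$ and put $N=N(I)\setminus\{j,l\}$. A row outside $N(I)$ has no jump on the tree path from $j$ to $l$. So (8.3) holds for the pair $j,l$, with a linear form in $Z_N$ in place of $F_e$.

Regard $Z_j,Z_l,U$ as data vectors in $\mathbb R^{n_0}$. Let $\mathsf P$ project onto the orthogonal complement of the columns indexed by $N$. By block inversion and (8.3),
$$1+\delta_j=\frac{\|\mathsf PZ_l\|}{\|\mathsf PZ_j\|}=\frac{\|\mathsf P(Z_j+Z_l)-\mathsf PU/(1-\pi_{jl})\|}{\|\mathsf P(Z_j+Z_l)+\mathsf PU/(1-\pi_{jl})\|}.$$
The two residual variances are equal, so $(1+\delta_j)^2$ is a ratio of two possibly dependent $\chi^2_{n_0-|N|}$ variables. Chi-square tails give the bound on $\|\delta\|_\infty$. By Hölder's inequality, every fixed moment of $\sqrt{n_0}\,\delta_j$ and of $(1+\delta_j)^{-1}$ is bounded.

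Put $\xi_j=\log(1+\delta_j)$. Replacing $U$ by $-U$ changes the sign of $\xi_j$. Hence $\xi_j$ is symmetric conditionally on all columns other than $j$ and $l$. Write
$$\delta_j=\sinh\xi_j+(\cosh\xi_j-1),\qquad \cosh\xi_j-1=\frac{\delta_j^2}{2(1+\delta_j)} .$$
The first term has conditional mean zero and variance $O(1/n_0)$. The second is nonnegative and has $L^2$ norm $O(1/n_0)$. This proves the bound on the mean. It also shows that the covariance matrix of the second terms has trace $O(p/n_0^2)$.

If $j'$ lies in the cell $I'$, then $\xi_{j'}$ depends only on the columns in $N(I')$. So $\sinh\xi_j$ and $\sinh\xi_{j'}$ are uncorrelated unless $N(I')$ contains $j$ or $l$. By [C2], each node lies in $N(I')$ for at most $s+1$ of the cells. Each row of the covariance matrix of the first terms thus has at most $2(s+1)L$ nonzero entries, all of size $O(1/n_0)$. The norm of that matrix is $O(L/n_0)$, and the covariance bound follows. ∎

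**Proof of lemma 6.3.** For $e=\{j,l\}$, let $w_e$ be $\pi_j-\pi_l$ with coordinates $j$ and $l$ set to zero. It changes value across at most $r$ tree edges, so its support $J_e$ belongs to $\mathcal N$.

*Step 1.* By lemma 6.1(c) and a union bound, if $c_1$ is small then with high probability all contrasts in Step 1 have error less than $c_0/2$. For a light edge, parts (a) and (b) then show that a candidate passes exactly when it contains $J_e$. So $N_e=J_e$ for light edges.

For heavy edges, $|N_e|\le L_1<|J_e|$. Therefore $\sum_e|N_e|\le\sum_e|J_e|\le sp$, and there are at most $sp/L_1$ heavy edges. The node sets that trigger cuts in the definition of $B(L)$ are disjoint and each has weight above $L$. This gives $|B(L)|\le\Delta(2s+1)p/L$.

*Step 2.* As long as only heavy edges have been added to $B$, every space $\mathcal F$ has dimension at most $Cp/n_0$. Also $\log p\le p/n_0$. By lemma 6.1(c), for large $C_1$ all contrasts in the next round have error at most $\zeta$ with high probability. In that case no light edge is added, by lemma 6.1(a).

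Consider the heavy edges outside $B$ at the start of a round. Call such an edge $e$ *ready* if at most $2s$ of them have both endpoints in $J_e$. By [C2], any one edge is contained in at most $s$ of the sets $J_e$. Hence at least half of the heavy edges outside $B$ are ready.

For a ready $e$, let $B'$ consist of the heavy edges outside $B$ that lie in $J_e$, together with the edges across which $w_e$ changes. For this choice $w_e$ is constant on each component, and the components inside $J_e$ contain only light edges. Lemma 6.2 applies to these components with $L=L_1$. By (5.1), $\mathcal F$ contains
$$\hat F=F_e+\sum_a w_{e,a}\delta_aZ_a .$$

Let $H$ be as in lemma 6.1 with $N=N_e$, and note that $N_e\not\supseteq J_e$. Variances and covariances now refer to a new observation, with $\delta$ held fixed. We have $\operatorname{Cov}(H,\hat F)=\operatorname{Cov}(H,F_e)+\delta'z$, where $z_a=w_{e,a}\operatorname{Cov}(H,Z_a)$. Since $|w_{e,a}|\le2$, $\operatorname{Var}H\le4$ and $S\preceq MI$, we get $\|z\|^2\le16M$. Lemma 6.2 gives
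$$\mathbb E(\delta'z)^2\le C(c_1+p/n_0^2),\qquad \mathbb E\|\delta\|^2\le Cp/n_0 .$$
By (8.3), $\operatorname{Var}F_e\le C$, so $\operatorname{Var}\hat F\le C(1+\|\delta\|^2)$.

Take $c_1$ small and apply Markov's inequality and lemma 6.1(b). With probability at least $1/2$, both $|\operatorname{Cov}(H,\hat F)|\ge\kappa c_0/2$ and $\operatorname{Var}\hat F\le Cp/n_0$. In that case
$$\psi(e,N_e,\mathcal F)\ge c\sqrt{n_0/p}>2\zeta ,$$
because $n_0^{3/2}/p$ is large by (6.1). If the contrasts have error at most $\zeta$, then $e$ is added to $B$.

Let $h_t$ be the number of heavy edges outside $B$ after $t$ rounds, multiplied by the indicator that all contrasts so far had the stated accuracy. We have shown that $\mathbb Eh_{t+1}\le\frac34\mathbb Eh_t$. After $\lceil20\log p\rceil$ rounds this expectation is at most $p^{-4}$, and the lemma follows. ∎

**Proof of lemma 6.4.** Condition on Steps 0–2. The components in Step 3 satisfy the hypotheses of lemma 6.2 with $L=\tau$, so $\|\operatorname{Cov}(\delta)\|\le C\tau/n_0$. Their number $h$ satisfies
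$$h\le C(p/\tau+p/n_0)\le Cn_0/\log p .$$
Both $\pi_a$ and $\pi_b$ are constant on every component.

Let $E$ be the $p\times h$ matrix with columns $\mathbf 1_I/(f_l\sqrt{|I|})$, where $l$ is the smallest node of $I$. Then $(2M)^{-1}I\preceq E'E\preceq2I$. Let $D_1,D_2$ be the diagonal matrices of calibration errors from the first two batches, and let $\bar D$ be their common mean. Let $\hat S$ be the sample covariance of $Z$ in the third batch. Put $\bar E=(I+\bar D)E$. Then
$$\hat W=E'(I+D_1)\hat S(I+D_2)E,\qquad W:=\mathbb E\hat W=\bar E'S\bar E .$$
Write $\Xi=\hat W-W$, $K=W^{-1}$ and $R=(W+\lambda I)^{-1}$.

*(i) The target $K$.* The matrix $\bar EK\bar E'S$ is the orthogonal projection onto the range of $\bar E$ for the inner product $\theta'S\vartheta$. Let $i,j\in\{a,b\}$. Since $S\pi_i=\mathbf e_i$, the difference $\pi_{ij}-(\bar EK\bar E')_{ij}$ is the inner product of the residuals of $\pi_i$ and $\pi_j$ under this projection. The range contains $(I+\bar D)\pi_i$, so each residual has squared length at most $M\|\bar D\pi_i\|^2\le Cp/n_0^2$. Since $(\bar EK\bar E')_{ij}=K_{ij}/(f_if_j)$,
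$$|K_{ij}-\omega_{ij}|\le Cp/n_0^2,\qquad i,j\in\{a,b\}. \tag{8.4}$$
The projection property also gives $\bar EK\bar E'\preceq\Pi$. As $\bar D\ge0$ and $R\preceq K$, for every node $j$ we have
$$(ERE')_{jj}\le(EKE')_{jj}\le1,\qquad\text{and therefore}\qquad \operatorname{tr}K\le2Mp. \tag{8.5}$$

*(ii) An operator norm bound.* Put $G=S^{1/2}\bar ER^{1/2}$ and $G_i=S^{1/2}(D_i-\bar D)ER^{1/2}$. Then $\|G\|\le1$. By lemma 6.2, $\|G_i\|\le C/\sqrt{C_2}$ with high probability. We have
$$R^{1/2}\Xi R^{1/2}=(G+G_1)'\,S^{-1/2}\hat SS^{-1/2}\,(G+G_2)-G'G .$$
Given $D_1,D_2$, apply (8.1) on the span of the columns of $G+G_1$ and $G+G_2$. This span has dimension at most $2h=o(n_0)$. For large $C_2$ we obtain, with high probability,
$$\|R^{1/2}\Xi_tR^{1/2}\|\le1/12\qquad\text{for all }t\le T. \tag{8.6}$$

*(iii) The jackknife.* The $\gamma_m$ are the Lagrange weights for extrapolating from the points $1/m$ to $0$. Thus $\sum_m\gamma_mg(1/m)=g(0)$ for every polynomial $g$ of degree less than $T$. Also $\sum_m|\gamma_m|\le2^TT^T/T!\le6^T$.

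On (8.6), expand each inverse in $\hat R$ as a Neumann series about $R$. Consider a word $R\Xi_{t_1}R\cdots\Xi_{t_j}R$ with $1\le j\le T$ and with exactly $i$ distinct indices. Its coefficient is
$$\frac{(-1)^j}{(T)_i}\sum_m\gamma_m\frac{(m)_i}{m^j},$$
where $(m)_i$ is the falling factorial. Now $(m)_i/m^j$ is a polynomial in $1/m$ of degree less than $j$. Its constant term is $1$ if $i=j$ and $0$ otherwise. Therefore $\hat R=R+R\Theta R$, where $\Theta=\Theta_0+\Theta_1$ and
$$\Theta_0=\sum_{j=1}^T\frac{(-1)^j}{(T)_j}\sum_{t_1,\dots,t_j\text{ distinct}}\Xi_{t_1}R\,\Xi_{t_2}\cdots R\,\Xi_{t_j},$$
$$\|R^{1/2}\Theta_1R^{1/2}\|\le6^T\sum_{j>T}12^{-j}\le2^{-T}. \tag{8.7}$$

*(iv) Second moments.* For positive semidefinite $h\times h$ matrices $P,Q$, put
$$\alpha(P)=\max_j(EPE')_{jj},\qquad \beta(P)=\operatorname{tr}(PR^{-1}),\qquad [P]=\max\{\alpha(P),\beta(P)/\tau\},$$
and $q(P,Q)=\mathbb E\operatorname{tr}(P\Xi Q\Xi')$. We claim that
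$$q(P,Q)\le\frac C{n_0}\Big(\beta(P)\beta(Q)+\tau\alpha(P)\beta(Q)+\tau\beta(P)\alpha(Q)\Big)\le\frac{C\tau^2}{n_0}[P][Q]. \tag{8.8}$$

For $x,y\in\mathbb R^h$, put $x_1=(I+D_1)Ex$ and $y_2=(I+D_2)Ey$. Then
$$x'\Xi y=x_1'(\hat S-S)y_2+(Ex)'(D_1-\bar D)Sy_2+(\bar Ex)'S(D_2-\bar D)Ey .$$
By lemma 6.2,
$$\mathbb E\,y_2'Sy_2\le y'Wy+C\|y\|^2/n_0\le Cy'R^{-1}y,$$
and likewise for $x_1$. By independence, the first term has second moment at most $Cn_0^{-1}(x'R^{-1}x)(y'R^{-1}y)$.

Conditioning on $D_2$ shows that the second term has second moment at most
$$\frac{C\tau}{n_0}\sum_j(Ex)_j^2\;\mathbb E(Sy_2)_j^2 .$$
Now sum over $x$ and $y$ in decompositions $P=\sum xx'$ and $Q=\sum yy'$. We have $\sum_x(Ex)_j^2\le\alpha(P)$ and $\sum_y\mathbb E\|Sy_2\|^2\le C\beta(Q)$. The third term is treated in the same way with $x$ and $y$ exchanged. Since $q(P,Q)=\sum_{x,y}\mathbb E(x'\Xi y)^2$, this proves (8.8).

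Let $\Phi(Q)=R\,\mathbb E[\Xi Q\Xi']\,R$. Then $\alpha(\Phi(Q))=\max_jq(P_j,Q)$, where $P_j=RE'\mathbf e_j\mathbf e_j'ER$. By (8.5), $\alpha(P_j)\le1$ and $\beta(P_j)\le1$. Also $\beta(\Phi(Q))=q(R,Q)$, with $\alpha(R)\le1$ and $\beta(R)=h$. So (8.8) gives
$$[\Phi(Q)]\le C\,\frac{\tau^2+h}{n_0}\,[Q]\le\frac14[Q]. \tag{8.9}$$

*(v) Removing the ridge.* Put $Q_0=\lambda KR=K-R$ and
$$P_0=Q_0+K\mathbf e_a\mathbf e_a'K+K\mathbf e_b\mathbf e_b'K .$$
By (8.5), $K_{aa}\le2M$ and $K_{bb}\le 2M$. Hence $P_0\preceq CK$ and $\alpha(P_0)\le C$. Moreover, $\beta(Q_0)=\lambda\operatorname{tr}K$ and $\beta(K\mathbf e_a\mathbf e_a'K)\le K_{aa}(1+\lambda\operatorname{tr}K)$. It follows that $[P_0]\le C$.

For distinct $t_1,\dots,t_j$, independence, (8.8) and (8.9) give
$$\mathbb E\big\|P_0^{1/2}\Xi_{t_1}R\cdots R\,\Xi_{t_j}P_0^{1/2}\big\|_F^2=q\big(P_0,\Phi^{j-1}(P_0)\big)\le C4^{-j}\tau^2/n_0 .$$
So $\mathbb E\|P_0^{1/2}\Theta_0P_0^{1/2}\|\le C\tau/\sqrt{n_0}$. On (8.6), the bound (8.7) gives $\|P_0^{1/2}\Theta_1P_0^{1/2}\|\le2^{-T}\beta(P_0)\le C\tau/n_0$. By Markov's inequality, with probability at least $3/4$,
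$$\varepsilon:=\|P_0^{1/2}\Theta P_0^{1/2}\|\le C\tau/\sqrt{n_0}\le1/2 .$$

Finally, $I+\lambda\hat K=(I-\lambda R-\lambda R\Theta R)^{-1}$, while $(I-\lambda R)^{-1}=I+\lambda K$ and $(I+\lambda K)R=K$. Expanding the inverse gives
$$\hat K-K=K(\Theta+\Theta Q_0\Theta+\Theta Q_0\Theta Q_0\Theta+\cdots)K .$$
Each of the three summands of $P_0$ is dominated by $P_0$. The series therefore converges, and $|\hat K_{ij}-K_{ij}|\le\varepsilon+\varepsilon^2+\dots\le2\varepsilon$ for $i,j\in\{a,b\}$. Together with (8.4), this proves the lemma. ∎

**Proof of theorem 6.5.** Step 0 makes the algorithm scale invariant and does not change $\Pi$. After it, all variances lie in $[1/2,2]$ with high probability. Since $f_j^2=S_{jj}/\operatorname{Var}(X_j)$ and $1\le S_{jj}\le M$, we get $1/2\le f_j^2\le2M$.

By lemmas 6.3 and 6.4, each repetition of Step 3 then estimates $\pi_{ab}$ to within
$$C\tau/\sqrt{n_0}\le Cp\log^4p/n^{3/2}$$
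with conditional probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $p^{-5}$. A union bound over pairs gives the error bound, which is less than $\kappa/2$ when $C_3$ is large.

The algorithm uses $O(T\log p)=O(\log^2p)$ batches. Steps 1 and 2 involve $p^{O(s+\Delta)}$ least squares problems. Each $\hat R$ requires fewer than $2^T\le2n_0$ inversions. ∎

**Proof of lemma 6.7.** Let $\mathbb P^0$ be the joint law under which the pairs $(\phi_i,\Omega_i)$ are not reweighted and the observations have precision $\Omega^0$. Let $x_i\in\mathbb R^n$ be the data at the $i$-th root, and let $x_0$ be the sum of the data columns of the head. Put $Y=x_0+\sum_i\phi_ix_i$. Write $g_\Gamma$ for the density of $N(0,\Gamma)$ on $\mathbb R^n$.

We have $\det\Omega=(1+V/t)\det\Omega^0$, and the reweighting cancels the factor that this contributes to the likelihood. So the joint law $\mathbb P_t$ of parameters and data under $\tilde\nu_t$ satisfies
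$$\frac{d\mathbb P_t}{d\mathbb P^0}=\frac{g_{tI}(Y)}{z(t)},\qquad z(t)=\mathbb E^0\big(2\pi(V+t)\big)^{-n/2}. \tag{8.10}$$
The head contributes at most $4$ to $V$. Block $i$ contributes a term $V_i\in[\phi_i^2/3,\phi_i^2]$, with $\mathbb E^0V_i\le3$. By Jensen's inequality,
$$(2\pi t)^{-n/2}/z(t)\le\exp(b),\qquad\text{where } b=\tfrac n2\log(9+6m). \tag{8.11}$$

*Hidden weights.* Let $p_*$ be the pointwise infimum of $p_f$ over the clipping interval, which has length $2/(5A)$. The speed bound gives $\int p_*\ge3/5$. Independently for each $i$, declare block $i$ *hidden* with probability $p_*/p_{\bar\phi_i}$, evaluated at the data of that block. Formula (8.10) remains valid on the enlarged probability space.

Let $O$ consist of all the data, the set $\mathcal H$ of hidden blocks, and the weights $\phi_i$ for $i\notin\mathcal H$. Under $\mathbb P^0$, the joint density of $\phi_i$ and the data of a hidden block factorizes. Thus, given $O$, the hidden weights are i.i.d. $N(3/2,\sigma^2)$, and $Y\sim N(\mu,\Gamma)$. Here $\mu$ is a function of $O$, and
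$$\Gamma=\sigma^2\sum_{i\in\mathcal H}x_ix_i' .$$
Consequently the law of $O$ under $\mathbb P_t$ has density $g_{\Gamma+tI}(\mu)/z(t)$ with respect to its law under $\mathbb P^0$.

This density and its first two derivatives in $t$ are bounded uniformly in $O$. The Fisher information $\mathcal I(t)$ of $O$ is therefore minus the expected second derivative of the log density:
$$\mathcal I(t)=\mathbb E_t\Big[\mu'(\Gamma+tI)^{-3}\mu-\tfrac12\operatorname{tr}(\Gamma+tI)^{-2}\Big]+(\log z)''(t).$$
Put $Q=\mu'(\Gamma+tI)^{-1}\mu$. Dropping the trace term and using $(\log z)''\le z''/z$, we obtain
$$\mathcal I(t)\le\mathbb E_t\frac{Q}{(\lambda_{\min}(\Gamma)+t)^2}+n^2\,\mathbb E_t\frac1{(V+t)^2}. \tag{8.12}$$
By (8.11), the density of $O$ is at most $\exp(b-Q/2)$. Hence $\mathbb E_t\exp(Q/2)\le\exp(b)$, which gives $\mathbb E_tQ^2\le Cb^2$.

*A good event.* Under $\mathbb P^0$, each $x_i$ is a mixture of spherical Gaussian vectors with variances in $[1/3,1]$. Each block is hidden with probability at least $3/5$. For a small $c$ and any unit vector $\theta$, we have $\mathbb P^0(|\theta'x_i|\le c)\le1/10$. So the i.i.d. sub-Gaussian vectors $1\{i\in\mathcal H\}x_i$ have second moment matrix at least $c^2I/2$. Also $\phi_i\ge3/2$ with probability $1/2$.

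By (8.1) and Hoeffding's inequality, with a smaller $c$, the event
$$\mathcal E=\{\Gamma\succeq c\sigma^2mI\}\cap\{V-V_i\ge cm\text{ for all }i\}$$
satisfies $\mathbb P^0(\mathcal E^c)\le C\exp(-cm)$. Since $m\ge Cn\log m$, (8.11) gives $\mathbb P_t(\mathcal E^c)\le C\exp(-cm/2)$. Splitting (8.12) according to $\mathcal E$ yields
$$\mathcal I(t)\le\frac{Cb}{\sigma^4m^2}+\frac{Cn^2}{m^2}+C(b+n^2)\exp(-cm/4).$$
The last term is absorbed by the second. The data are a function of $O$, so $\int|\partial_t\tilde p_t|\le\mathcal I(t)^{1/2}$. This is the first claim.

For the second claim, $V-V_i$ is independent of $(\phi_i,\Omega_i)$ under $\mathbb P^0$. The factor in question is therefore at most
$$\frac{\mathbb E^0(V-V_i+t)^{-n/2}}{\mathbb E^0(V+t)^{-n/2}} .$$
By Jensen's inequality conditionally on $V-V_i$, the denominator is at least $\mathbb E^0(V-V_i+3+t)^{-n/2}$. So the event $V-V_i\ge cm$ contributes at most $(1+3/(cm))^{n/2}\le2$ to the ratio. By (8.11), its complement contributes at most $C\exp(b-cm)\le1$. ∎

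**Proof of theorem 6.8.** Apply the construction to the single-node family, with the two-node head, $m=p-2$, $A=2\sqrt n$ and $\ell^2=8\log m$. For $n\le cp/\log p$, lemma 6.7 gives
$$\int|\partial_t\tilde p_t|\le C(n\log p)^{3/2}/p. \tag{8.13}$$
It also shows that some weight is clipped with probability at most $6m^{-3}\le1/10$.

If no weight is clipped, then
$$\pi_{uu'}=\frac{2-t}{2(1+t)},\qquad \pi_{ab}=\frac1{1+t}\quad\text{for all other pairs } a\neq b.$$
Only rows $u$ and $u'$ have jumps, at most $\Delta$ each. For $t\in[1,5/4]\cup\{2\}$, all nonzero entries and jumps are at least $1/6$. For these $t$ we also have $\Omega\succeq\Omega^0\succeq\operatorname{diag}(\Omega)/4$. So $\Omega\in\mathcal P$.

(a) The pair $\{u,u'\}$ is an edge for $t=1$ and is not an edge for $t=2$. Suppose an estimator succeeds with probability at least $3/4$ on $\mathcal P$. It reports this edge with probability at least $27/40$ under $\tilde p_1$, and at most $13/40$ under $\tilde p_2$. If $n\le cp^{2/3}/\log p$, then (8.13) bounds the total variation distance between these mixtures by $1/10$. This is a contradiction.

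(b) Put $\varepsilon=\min\{1/4,\ cp/(n\log p)^{3/2}\}$ and compare $t=1$ with $t=1+\varepsilon$. The total variation distance is at most $1/10$, and the two values of $\pi_{uu'}$ differ by at least $\varepsilon/4$. By the argument in (a), no estimator has error less than $\varepsilon/8$ with probability $3/4$ throughout $\mathcal P$.

(c) Replace the single node by a root and a companion, with unit variances and correlation $\rho=(1-f^{-2})^{1/2}\in[0.63,0.81]$. This is a rooted family with speed $O(\sqrt n)$. Take $m=\lfloor(p-4)/2\rfloor$. Then (8.13) and the clipping bound still hold.

Along the chain, list the head, an isolated node, the roots, another isolated node and the companions. Any remaining node is isolated. Without clipping, and for $t\in\{1,2\}$, each row has at most six jumps and [C3] holds. Also $\Pi\succeq0.095\,I$, since $1-\rho\ge0.19$ and $vv'/t$ at most doubles each diagonal entry. So $\Omega\in\mathcal P$.

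Multiply the two head variables by $\sqrt{3/4}$, so that all variances under $\Omega^0$ equal $1$. Since $V\ge m$, the Sherman–Morrison formula shows that all variances under $\Omega$ are $1+O(1/m)$. Make them exactly $1$ by dividing each $X_j$ by a factor $1+\varepsilon_j$, where $\varepsilon_j=O(1/m)$. This leaves $\Pi$ unchanged. The Kullback–Leibler divergence per observation between the old and the new law is
$$\sum_j\big(\varepsilon_j-\log(1+\varepsilon_j)\big)+\tfrac12\sum_{i,j}\varepsilon_i\varepsilon_jS_{ij}\pi_{ij}\le C/m .$$
Here we used $S\circ\Pi\preceq11\,I$, which follows from the Schur product theorem. By Pinsker's inequality, each mixture changes by $O(\sqrt{n/m})=o(1)$ in total variation. The argument in (a) now applies. ∎

**Proof of theorem 6.9.** Put $m=\lfloor(d-1)/2\rfloor$, $\ell^2=8k\log m$ and $\Lambda=m/(k\log^{3/2}m)$. Suppose that $1\le n\le c\Lambda^{\alpha_k}$, with $c$ small. Then $m\ge Cn\log m$.

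Start from the single-node family and apply the construction $k$ times. Use the one-node head in the first $k-1$ applications and the two-node head in the last. With the one-node head, the result is again a rooted family, with the head as its root. Indeed, set $t=1/(f^2-1)\in[1/2,2]$. The head then has precision entry $1+1/t=f^2$, its variance is at most $1$ because $\Omega\succeq\Omega^0$, and $|dt/df|$ is bounded.

*The speeds.* Put $\eta=C'n/\Lambda$ for a large absolute constant $C'$. Then $\eta\le C'c\le1$. By lemma 6.7, one application turns a speed bound $A\geq 1$ into the bound $\frac\eta4(A^2/\sqrt n+1)$. Define
$$A_i=\max\{1,\ 2\sqrt n\,\eta^{2^i-1}\}.$$
The single-node family has speed at most $A_0$, and
$$\frac\eta4\Big(\frac{A_i^2}{\sqrt n}+1\Big)\le\sqrt n\,\eta^{2^{i+1}-1}+\frac\eta2\le A_{i+1}.$$
We may therefore use $A=A_i$ in application $i+1$. The last application gives
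$$\int|\partial_t\tilde p_t|\le\sqrt n\,\eta^{2^k-1}+\frac\eta2=\Big(\frac{C'n^{1/\alpha_k}}{\Lambda}\Big)^{2^k-1}+\frac\eta2\le\frac1{10}.$$

*Clipping.* Let $\beta_i$ bound, uniformly in the parameter, the probability that some weight at some level is clipped after $i$ applications. By lemma 6.7 we can take $\beta_0=0$ and $\beta_{i+1}=3m(\beta_i+2m^{-4k})$. Hence $\beta_k\le4(3m^{-3})^k\le1/10$.

*Membership in $\mathcal P_d$.* Suppose that no weight is clipped and that the last parameter $t$ is $1$ or $2$. Call the $m$ roots joined in an application *siblings*, and call them the *children* of the head. A node is adjacent only to its siblings, its children and its one or two parents, apart from the possible edge $\{u,u'\}$. So all degrees are at most $2m+1\le d$.

In a clique with parameter $t$, the entry of $\Pi$ between two siblings is $1/(1+t)$. The entry between a head node and a child is also $1/(1+t)$ in the last application. In earlier applications it is $(1+t)^{-1}(1+1/t')^{-1/2}$, where $t'$ is the parameter of the clique in which that head is a child. All these values are at least $1/(3\sqrt3)>1/6$. The entry $\pi_{uu'}$ is $1/4$ if the last parameter is $1$, and $0$ if it is $2$.

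List the nodes along the chain by generation, with siblings consecutive and one isolated node between successive generations. This uses $2+m+\dots+m^k+k\le d^k$ nodes. Let all remaining nodes be isolated. Off the diagonal, each row of $\Pi$ is then constant on at most three separated intervals and zero elsewhere. This gives [C2] with $s=6$, and [C3].

Dropping all the rank-one terms from $\Omega$ leaves a block diagonal matrix. Its blocks are the two-node head, the entry $1$ at every other non-leaf node, and the entry $f^2$ at a leaf with parameter $f$. The corresponding diagonal entries of $\Omega$ are at most $2$, $9$ and $3f^2$. Thus $\Omega\succeq\operatorname{diag}(\Omega)/9$, which gives [C4].

Each of the two priors therefore puts mass at least $9/10$ on $\mathcal P_d$. They disagree about the edge $\{u,u'\}$, and their mixtures are within $1/10$ in total variation. The argument of theorem 6.8(a) completes the proof. ∎

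**Proof of corollary 6.10.** A scale-invariant estimator has the same distribution under $\Omega$ as under the corresponding $\Pi$, and the two matrices have the same graph. If the estimator succeeds on the members of $\mathcal P$ or $\mathcal P_d$ with unit diagonal, it therefore succeeds on the whole class. ∎
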